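# A smoothing Newton method for P₀-NCP that identifies the degenerate indices of isolated solutions without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for the nonlinear complementarity problem with a continuously differentiable $P_0$ function. If the problem has an isolated solution, the iterates converge to it and its degenerate indices are identified after finitely many iterations. No regularity condition, error bound, monotonicity or analyticity is needed. The main tool is a radius that encloses the solution. It is computed from $3^n-1$ perturbed smoothing systems, one per outer iteration, and this number is optimal up to a factor $n$ among deterministic enclosure rules. The convergence is Q-superlinear if the smooth system of active equations at an accumulation point, isolated or not, has a local error bound. This holds in particular if the Jacobian of that system has full column rank. For deterministic methods and isolated solutions, no weaker condition on the index sets and the Jacobian guarantees superlinear convergence, and finite identification cannot be guaranteed for merely continuous $P$ functions.

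**MSC:** 90C33

**Keywords:** Nonlinear complementarity problems; Degenerate indices; $P_0$ functions; Smoothing methods; Superlinear convergence

## 1. Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Its solution set is denoted by $S$. With the Fischer–Burmeister function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$, problem (1) becomes

$$\Phi(x):=\big(\phi(x_i,F_i(x))\big)_{i=1}^n=0. \tag{2}$$

Near a solution $x^*$, the nonsmoothness of (2) comes from the degenerate set $\beta=\{i\mid x_i^*=0=F_i(x^*)\}$. Once $\beta$ is known, (2) can be replaced by a smooth system, usually in fewer variables.

The standard way to find $\beta$ is due to Facchinei, Fischer and Kanzow [3]; see also [4]. One compares $x_i$ and $F_i(x)$ with a threshold that tends to zero more slowly than the error. The threshold is a function of the residual, and it is justified by an error bound, which follows from regularity or analyticity. Yu and Pu [1] built this technique into a smoothing Newton method for $P_0$ functions with a bounded level set. They prove identification and, in their Theorem 5.8, convergence of the whole sequence, eventual acceptance of a reduced "fast step", and a Q-superlinear rate. These results require an R-regular accumulation point, and the rate also uses a hypothesis on the iterates [1, Assumption 5.6]. They leave open the identification of $\beta$ under weaker regularity.

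The weaker conditions that we know of still include an error bound for (1). Daryina, Izmailov and Solodov [5] obtain local superlinear convergence from two hypotheses, together weaker than semistability: an error bound, used for identification, and a rank condition called weak regularity. Yamashita, Dan and Fukushima [6,7] allow nonisolated degenerate solutions, but assume monotonicity and local error bounds. Error bounds, in piecewise, Hölderian or metric subregularity form, also underlie [8] and the recent papers [9,10]. Deflation [11] handles singular solutions of polynomial systems. However, even a $C^\infty$ $P$ function may admit no Hölder error bound at its solution (Example 6.1).

In this paper we replace the error bound by a computation. We perturb the smoothing system in finitely many directions and measure how far its solution moves. For every continuously differentiable $P_0$ function, the resulting algorithm has the following properties (Theorem 5.4).

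* If (1) has an isolated solution, the iterates converge to it and $\beta$ is identified finitely. Nothing else is assumed. The identification rule can also be attached to any other convergent method (Theorem 5.2).
* If an accumulation point is weakly regular, or more generally if its system of active equations has a local error bound, then $\beta$ is identified, all steps are eventually fast steps, and the rate is Q-superlinear. The point need not be isolated.

Thus the conclusions of [1, Theorem 5.8] are obtained, by a different algorithm, under weak regularity alone. For $P_0$ functions this also removes the error bound for (1) from [5–7], and monotonicity from [6,7]. The hypotheses of [8–11] are of a different kind, and we do not claim to contain those results.

We also prove three lower bounds for deterministic methods. Weak regularity is the weakest condition on the index sets and the Jacobian that guarantees a superlinear rate at an isolated solution. Continuity of $F$ does not suffice for identification. Finally, a rule with our enclosure property must use exponentially many perturbed systems.

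The enclosure is the main new idea. The regularization of $P_0$ problems follows [12–14], and the reduced system is that of [5,7].

Section 2 collects preliminary facts, and Section 3 states the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 contains an example and the lower bounds.

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Subvectors and submatrices are denoted by $x_A$ and $M_{A,B}$, and $\omega_i(x):=\max\{|x_i|,|F_i(x)|\}$. Arithmetic is exact. In Sections 2–5, $F$ is always a continuously differentiable $P_0$ function.

## 2. Definitions and lemmas

**Definition 2.1.** A map $f:\mathbb R^n\to\mathbb R^n$ is a $P_0$ function if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. It is a $P$ function if the inequality can always be made strict. A matrix $M$ is a $P_0$ matrix if $x\mapsto Mx$ is a $P_0$ function.

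The Jacobians of a differentiable $P_0$ function are $P_0$ matrices [15]. For a $P$ function, (1) has at most one solution, because two solutions satisfy $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for all $i$.

For $\mu\ge0$ we use the smoothing of Kanzow [2] in the form

$$\phi_\mu(a,b)=a+b-\sqrt{a^2+b^2+\mu^2},\qquad \Phi_\mu(x)=\big(\phi_\mu(x_i,F_i(x))\big)_{i=1}^n .$$

Then $\|\Phi_\mu(x)-\Phi(x)\|\le\mu$. Since $\phi_\mu$ is Lipschitz and nondecreasing in each argument, $\Phi_\mu$ is a locally Lipschitz $P_0$ function for every $\mu\ge0$.

**Definition 2.2.** A *force* is a map $p(x)=(p_1(x_1),\dots,p_n(x_n))$ whose components are bounded, nondecreasing and continuously differentiable. Put $|p|=\sup_x\|p(x)\|$ and, for $\mu>0$,

$$H_{\mu,p}(x)=\Phi_\mu(x)+\mu x+p(x). \tag{3}$$

A vector $z$ with $\|H_{\mu,p}(z)\|\le\mu$ is called a *$(\mu,p)$-point*.

The next two lemmas adapt known arguments from [12] and [13,16], respectively.

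**Lemma 2.3.** *The map $H=H_{\mu,p}$ is injective and continuously differentiable, $H'(x)$ is nonsingular for all $x$, and $\|H(x)\|\to\infty$ as $\|x\|\to\infty$.*

**Proof.** $H$ is a $P$ function, hence injective. Its Jacobian is $D_1+D_2F'(x)$ with positive definite diagonal matrices $D_1,D_2$. A null vector $d\neq0$ would satisfy $d_i(F'(x)d)_i<0$ whenever $d_i\ne0$, which is impossible for a $P_0$ matrix.

Suppose that $\|x^k\|\to\infty$ while $H(x^k)$ is bounded. Along a subsequence, $|x_i^k|\to\infty$ for $i$ in a nonempty set $J$, and the other components are bounded. Let $y^k$ be $x^k$ with the components in $J$ replaced by zero. Along a further subsequence, some fixed $i\in J$ satisfies $x_i^k(\Phi_{\mu}(x^k)-\Phi_{\mu}(y^k))_i\ge0$. Hence

$$\operatorname{sign}(x_i^k)H_i(x^k)\ge\mu|x_i^k|-\|\Phi_\mu(y^k)\|-|p|\to\infty,$$

a contradiction. □

**Lemma 2.4.** *(a) An isolated solution of (1) is its only solution.*

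*(b) If $S$ is nonempty and bounded, then for every $\varepsilon>0$ there is $\eta>0$ such that every $(\mu,p)$-point $z$ with $\mu\le\eta$ and $|p|\le\eta$ satisfies $\operatorname{dist}(z,S)<\varepsilon$.*

**Proof.** Let $C$ consist of the isolated solution in case (a), and let $C=S$ in case (b). Put $\Omega=\{x\mid\operatorname{dist}(x,C)<\varepsilon\}$, where in case (a) $\varepsilon$ is so small that $\bar\Omega\cap S=C$. Then $b:=\min_{\partial\Omega}\|\Phi\|>0$. Every continuous $f$ with $\|f-\Phi\|<b$ on $\partial\Omega$ has $\deg(f,\Omega,0)=\deg(\Phi,\Omega,0)$.

For $x'\in S$ and small $t>0$, the injective map $f(x)=\Phi(x)+t(x-x')$ is of this kind and vanishes at $x'$. An injective continuous map with a zero in $\Omega$ has degree $\pm1$ there [17]. Taking $x'\in C$ gives $\deg(\Phi,\Omega,0)\neq0$. Hence every $f$ as above has a zero in $\Omega$. Taking any $x'\in S$ now gives $x'\in\Omega$, which proves (a).

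For (b), take $f=H_{\mu,p}-H_{\mu,p}(z)$. Its only zero is $z$, and $\|f(x)-\Phi(x)\|\le\eta(3+\|x\|)<b$ on $\partial\Omega$ when $\eta$ is small. So $z\in\Omega$. □

For $x^*\in S$ let

$$\alpha=\{i\mid x_i^*>0\},\qquad\beta=\{i\mid x_i^*=0=F_i(x^*)\},\qquad\gamma=\{i\mid F_i(x^*)>0\}.$$

The *reduced map* at $x^*$ is $G(u)=F_{\alpha\cup\beta}(u,0)$, where $u\in\mathbb R^{\alpha}$ and the other variables are zero. It vanishes at $u^*=x^*_\alpha$.

**Definition 2.5.** The solution $x^*$ is *weakly regular* [5] if $G'(u^*)=F'(x^*)_{\alpha\cup\beta,\alpha}$ has full column rank. It is *face regular* if, for some $c>0$ and all $u$ near $u^*$,

$$\operatorname{dist}(u,G^{-1}(0))\le c\|G(u)\|. \tag{4}$$

Both properties are understood to hold if $\alpha=\emptyset$.

R-regularity includes the nonsingularity of $F'(x^*)_{\alpha,\alpha}$, so it implies weak regularity. Weak regularity implies (4) by a first-order expansion. Every solution of a linear complementarity problem is face regular. Neither condition of Definition 2.5 restricts $F$ outside the subspace $x_{\beta\cup\gamma}=0$.

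## 3. Description of algorithm

The algorithm is assembled from three procedures. Fix $\nu\in(0,1)$ and put $\theta(t)=t/\sqrt{1+t^2}$.

**Procedure 3.1** (computing a $(\mu,p)$-point). Let $H=H_{\mu,p}$ and start from any $z$. While $\|H(z)\|>\mu$, solve $H'(z)d=-H(z)$ and replace $z$ by $z+td$. Here $t$ is the largest of $1,\frac12,\frac14,\dots$ with

$$\|H(z+td)\|_2\le(1-t/2)\|H(z)\|_2. \tag{5}$$

**Procedure 3.2** (enclosure). The input is $y\in\mathbb R^n$ and $\mu>0$. Set $\delta_0=\mu$. For $j=0,\dots,n-1$ do the following.

1. For every $s\in\{-1,0,1\}^n$ with exactly $j$ zeros, compute a $(\mu,p^s)$-point $z^s$, where
$$p_i^s(x_i)=\begin{cases}-s_i\,\delta_j^\nu,& s_i\ne0,\\[2pt] \delta_j^\nu\,\theta\big((x_i-y_i)/\delta_j\big),& s_i=0.\end{cases} \tag{6}$$
Each such computation is called a *probe*.
2. Let $\delta_{j+1}$ be the maximum of $\delta_j$ and the numbers $\|z^s-y\|$ for these $s$.

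The output is

$$\rho(y,\mu)=\delta_n,\qquad I(y,\mu)=\{i\mid\omega_i(y)\le\rho(y,\mu)^\nu\}. \tag{7}$$

**Procedure 3.3** (fast phase). The input is a point $y$, an index set $I$, and an integer $r$ with $0\le r\le|A|$, where

$$A=\{i\notin I\mid y_i>F_i(y)\},\qquad \Gamma=\{i\notin I\mid y_i\le F_i(y)\}.$$

For $u\in\mathbb R^A$ put $G(u)=F_{A\cup I}(u,0)$, and let $u^0=y_A$. Let $U$ and $V$ consist of the first $r$ left and right singular vectors in a singular value decomposition of $G'(u^0)$. Define

$$B(u)=U^TG'(u)V,\qquad \kappa(u)=\min\Big\{1,\ \sigma_{\min}(B(u)),\ \min_{i\in A}u_i,\ \min_{i\in\Gamma}F_i(u,0)\Big\},$$

omitting empty terms. If $\kappa(u^0)\le0$, the phase ends. Otherwise, for $l=0,1,\dots$, take the *fast step*

$$u^{l+1}=u^l-VB(u^l)^{-1}U^TG(u^l), \tag{8}$$

read as $u^{l+1}=u^l$ if $r=0$. The phase ends as soon as one of the following inequalities fails:

$$\|G(u^{l+1})\|_2\le\tfrac12\|G(u^l)\|_2,\qquad\kappa(u^{l+1})\ge\tfrac12\kappa(u^0). \tag{9}$$

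**Algorithm 3.4.**

*Step 0.* Choose $\mu_0>0$ and a starting point. Set $\hat I=\emptyset$ and $m=0$.

*Step 1.* Compute a $(\mu_m,0)$-point $y^m$ by Procedure 3.1.

*Step 2.* If no run of Procedure 3.2 is in progress, open one with input $(y^m,\mu_m)$. Carry out the next probe of the open run. If this was its last probe, replace $\hat I$ by the index set (7) and close the run. Set $x^m=y^m$ and $I_m=\hat I$.

*Step 3.* Sort the indices by increasing $\omega_i(y^m)$. For $j=0,\dots,n$, let $I$ consist of the first $j$ indices, and run Procedure 3.3 with input $(y^m,I,r)$ for $r=|A|,\dots,0$.

*Step 4.* Set $\mu_{m+1}=\mu_m/2$, increase $m$ by one, and go to Step 1.

As in the watchdog technique [18], the points of a fast phase that ends are discarded. If a phase started in outer iteration $m$ never ends, the algorithm stays in it, and we set $x^{m+1+l}=(u^l,0)$ and $I_{m+1+l}=I$ for $l\ge0$. In either case we obtain an infinite sequence of iterates $x^k$ and estimates $I_k$.

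**Remark.** (1) The force (6) pushes some coordinates away from $y$ and holds the others near $y$. The $P_0$ property gives information on only one coordinate at a time, so $n$ rounds are used. In each round the force $\delta_j^\nu$ dominates the uncertainty $\delta_j$ in the coordinates already enclosed.

(2) A run of Procedure 3.2 has $3^n-1$ probes, whatever the accuracy $\mu$. All statements below hold for every admissible choice of the points $z^s$.

(3) Step 3 starts at most $(n+1)(n+2)/2$ phases, and it does not wait for Procedure 3.2. Step (8) is a variant, with frozen subspaces, of the rank-$r$ Newton iteration studied in [19].

**Proposition 3.5.** *Algorithm 3.4 is well defined.*

**Proof.** Step (8) is taken only when $\kappa(u^l)>0$, so $B(u^l)$ is nonsingular. It remains to show that Procedure 3.1 is finite. By Lemma 2.3 its points stay in a compact level set of $\|H\|_2$, on which $\|d\|_2\le c\|H(z)\|_2$ for a constant $c$. Since $H'$ is uniformly continuous on bounded sets, there is $\bar t\in(0,1]$ such that

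$$\|H(z+td)-(1-t)H(z)\|_2\le\tfrac t2\|H(z)\|_2$$

for all $z$ in this level set and all $0<t\le\bar t$. So (5) holds for $t\le\bar t$, and each step multiplies $\|H\|_2$ by at most $1-\bar t/4$. □

## 4. Global convergence

We first show that a fast phase can run forever only if its index sets are correct. Reaching the limit in finitely many steps is regarded as a case of Q-superlinear and Q-quadratic convergence.

**Proposition 4.1.** *Suppose that a fast phase never ends. Then $(u^l,0)$ converges Q-superlinearly to a solution whose index sets are $(\alpha,\beta,\gamma)=(A,I,\Gamma)$. The rate is Q-quadratic if $F'$ is Lipschitz near this solution.*

**Proof.** By (8) and (9),

$$\|u^{l+1}-u^l\|_2\le 2^{1-l}\|G(u^0)\|_2/\kappa(u^0).$$

Hence $u^l$ converges to some $\bar u$, with $G(\bar u)=0$ and $\kappa(\bar u)>0$. Thus $\bar x=(\bar u,0)$ satisfies $\bar x_A>0$, $F_{A\cup I}(\bar x)=0$ and $F_\Gamma(\bar x)>0$. It is a solution with the stated index sets.

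If $r=0$, the sequence is constant. Otherwise write $u^l=u^0+Vw^l$. Then (8) is Newton's method for the square system $U^TG(u^0+Vw)=0$, whose Jacobian at the limit is the nonsingular matrix $B(\bar u)$. The classical rates apply to $w^l$, and they carry over to $u^l$ because $V$ has orthonormal columns. □

**Proposition 4.2.** *All accumulation points of $\{x^k\}$ solve (1). If $S$ is nonempty and bounded, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

**Proof.** If some phase never ends, apply Proposition 4.1. Otherwise $x^k=y^k$ for all $k$, and $\|\Phi(y^k)\|\le\mu_k(2+\|y^k\|)$ with $\mu_k\to0$. This gives the first assertion, and Lemma 2.4(b) gives the second. □

## 5. Local convergence

The following lemma takes the place of an error bound.

**Lemma 5.1.** *For every $R>0$ there is $\bar\rho>0$ with the following property. If $\|y\|\le R$ and $\rho(y,\mu)\le\bar\rho$, then every solution $x^*$ with $\|x^*\|\le R$ satisfies*

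$$\|y-x^*\|\le\rho(y,\mu). \tag{10}$$

**Proof.** Let $L$ be a Lipschitz constant of $\Phi$ on $\{\|x\|\le R+1\}$. Since $\nu<1$, we can choose $\bar\rho\in(0,1]$ such that

$$(2L+R+3)\,\delta<\delta^\nu/\sqrt2\qquad\text{for }0<\delta\le\bar\rho. \tag{11}$$

Let $y,\mu,x^*$ be as in the statement, and put $a_i=|x_i^*-y_i|$. Number the coordinates so that $a_1\le\dots\le a_n$, and let $a_0=0$. We show by induction that $a_j\le\delta_j$. The case $j=0$ is trivial, and the case $j=n$ is (10).

Suppose that $a_j\le\delta_j=:\delta$ for some $j<n$. Put $s_i=0$ for $i\le j$. For $i>j$ choose $s_i=\pm1$ with $s_i(x_i^*-y_i)=a_i$. This $s$ is used in round $j$. Write $z=z^s$ and $p=p^s$. We have $\|z-y\|\le\bar\rho\le1$ and $\mu\le\delta$, so

$$\|\Phi(z)+p(z)\|\le\mu(2+\|z\|)\le(R+3)\delta. \tag{12}$$

We claim that

$$s_i(z_i-x_i^*)\ge0\quad\text{for some }i>j. \tag{13}$$

Assume the contrary. Let $K=\{i\le j\mid |z_i-y_i|\le\delta\}$, and define $\tilde x$ by $\tilde x_i=z_i$ for $i\in K$ and $\tilde x_i=x_i^*$ for $i\notin K$. Then $\|\tilde x\|\le R+1$ and $\|\tilde x-x^*\|\le2\delta$, whence

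$$\|\Phi(\tilde x)\|\le2L\delta. \tag{14}$$

Consider an index $i\notin K$.

* If $i>j$, then $z_i-x_i^*$ is nonzero with sign $-s_i$, and $p_i(z_i)=-s_i\delta^\nu$.
* If $i\le j$, then $|z_i-y_i|>\delta\ge|x_i^*-y_i|$. So $z_i-x_i^*$ is nonzero with the sign of $z_i-y_i$. This is also the sign of $p_i(z_i)$, and $|p_i(z_i)|\ge\delta^\nu\theta(1)=\delta^\nu/\sqrt2$.

In both cases $z_i\ne\tilde x_i$ and $\operatorname{sign}(z_i-\tilde x_i)\,p_i(z_i)\ge\delta^\nu/\sqrt2$. By (12), (14) and (11),

$$\operatorname{sign}(z_i-\tilde x_i)\big(\Phi_i(z)-\Phi_i(\tilde x)\big)\le-\delta^\nu/\sqrt2+(R+3)\delta+2L\delta<0\qquad(i\notin K).$$

The vectors $z$ and $\tilde x$ differ exactly in the indices outside $K$, and $n$ is such an index. This contradicts the $P_0$ property of $\Phi$, so (13) holds.

For the index $i$ in (13) we obtain

$$\delta_{j+1}\ge s_i(z_i-y_i)\ge s_i(x_i^*-y_i)=a_i\ge a_{j+1},$$

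which completes the induction. □

**Theorem 5.2.** *Let $x^*$ be an isolated solution of (1). Then $\rho(y,\mu)\to0$ as $y\to x^*$ and $\mu\downarrow0$. For all $(y,\mu)$ sufficiently close to $(x^*,0)$ with $\mu>0$,*

$$\|y-x^*\|\le\rho(y,\mu)\qquad\text{and}\qquad I(y,\mu)=\beta .$$

**Proof.** By Lemma 2.4(a), $S=\{x^*\}$. Clearly $\delta_0\to0$. If $\delta_j\to0$, the forces of round $j$ satisfy $|p^s|\le\delta_j^\nu\to0$. By Lemma 2.4(b), the points $z^s$ of that round tend to $x^*$, so $\delta_{j+1}\to0$. By induction $\rho=\delta_n\to0$, and Lemma 5.1 gives $\|y-x^*\|\le\rho$ eventually.

Let $L_F\ge1$ be a Lipschitz constant of $F$ near $x^*$. For $i\in\beta$ we eventually have $\omega_i(y)\le L_F\rho\le\rho^\nu$. For $i\notin\beta$ we have $\omega_i(y)\to\omega_i(x^*)>0$, while $\rho^\nu\to0$. Hence $I(y,\mu)=\beta$ eventually. □

The theorem does not depend on how $y$ was produced. With $\mu=\|\Phi(y)\|$ for $y\ne x^*$, the quantity $\rho^\nu$ tends to zero, and does so more slowly than $\|y-x^*\|$. It therefore serves as an identification function in the sense of [3] at every isolated solution.

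We turn to the rate. The second part of the next proof is a version of an observation of Behling and Iusem [20] on zero sets with an error bound.

**Lemma 5.3.** *Let $x^*$ be a face regular solution with reduced map $G$, and let $r=\operatorname{rank}G'(u^*)$. For all $y$ sufficiently close to $x^*$, the fast phase with input $(y,\beta,r)$ never ends.*

**Proof.** For $y$ near $x^*$ and $I=\beta$, we have $A=\alpha$ and $\Gamma=\gamma$. So the phase works with the reduced map at $x^*$. If $\alpha=\emptyset$, it stays at $x^*$ forever. Let $\alpha\ne\emptyset$, and suppose that the phase ends for each member of a sequence $y^j\to x^*$.

Put $W=G'(u^*)$. Passing to a subsequence, the matrices $U_j,V_j$ of these phases converge to matrices $U,V$ with orthonormal columns. Moreover $WV=U\Sigma$, where $\Sigma$ is the diagonal matrix of the $r$ positive singular values of $W$. Hence $U$ and $W$ have the same range, and

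$$U^TWV=\Sigma,\qquad\|U^TWd\|_2=\|Wd\|_2\quad\text{for all }d. \tag{15}$$

Apply the implicit function theorem to $U^TG(u^0+Vw)=0$, with unknown $w$ and parameters $(u^0,U,V)$. For large $j$ it gives points

$$\bar u^j\in y^j_\alpha+\operatorname{range}V_j,\qquad \bar u^j\to u^*,\qquad U_j^TG(\bar u^j)=0 .$$

If $r=0$, take $\bar u^j=y_\alpha^j$.

We next show that $G(\bar u^j)=0$ for large $j$. Otherwise, along a subsequence, let $d^j\ne0$ be the difference between $\bar u^j$ and a nearest zero of $G$. Both points tend to $u^*$, so

$$G(\bar u^j)=Wd^j+o(\|d^j\|).$$

Multiplying by $U_j^T$ and using (15), we get $Wd^j=o(\|d^j\|)$. Hence $G(\bar u^j)=o(\|d^j\|)$, which contradicts (4).

Finally, let

$$D_j=\{u\in\bar u^j+\operatorname{range}V_j\mid\|u-\bar u^j\|_2\le\|y_\alpha^j-\bar u^j\|_2\}.$$

These sets contain the starting points $y^j_\alpha$ and shrink to $u^*$. For $u\in D_j$ put $d=u-\bar u^j=V_jV_j^Td$. Uniformly on $D_j$, as $j\to\infty$,

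$$B(u)=\Sigma+o(1),\qquad G(u)=U\Sigma V_j^Td+o(1)\|d\|_2 .$$

So $\|G(u)\|_2$ lies between two fixed positive multiples of $\|d\|_2$, and the successor $u^+$ of $u$ under (8) satisfies $\|u^+-\bar u^j\|_2=o(1)\|d\|_2$. For large $j$, step (8) therefore maps $D_j$ into itself and satisfies the first inequality in (9). The values of $\kappa$ on $D_j$ converge uniformly to a positive constant, so $\kappa(u^0)>0$ and the second inequality holds too. The phase thus never ends for large $j$, a contradiction. □

We can now state the main result.

**Theorem 5.4.** *Let $F$ be a continuously differentiable $P_0$ function, and let $\{x^k\}$ and $\{I_k\}$ be generated by Algorithm 3.4 from any starting point.*

*(i) If (1) has an isolated solution $x^*$, then $x^k\to x^*$, and $I_k$ is the degenerate set of $x^*$ for all large $k$.*

*(ii) Let $x^*$ be an accumulation point of $\{x^k\}$ that is face regular, for example weakly regular. It need not be isolated. Then:*

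* *$x^k\to x^*$, and $I_k$ is the degenerate set of $x^*$ for all large $k$;*
* *all steps are eventually fast steps, each requiring one evaluation of $F$ and $F'$ and one linear system of order at most $|\alpha|$, besides the test (9);*
* *the convergence is Q-superlinear, and it is Q-quadratic if $F'$ is Lipschitz near $x^*$.*

**Proof.** (i) By Lemma 2.4(a) and Proposition 4.2, $S=\{x^*\}$ and $x^k\to x^*$. If some phase never ends, Proposition 4.1 shows that $I_k=\beta$ eventually. Otherwise there are infinitely many outer iterations, and a run of Procedure 3.2 is completed in every $3^n-1$ of them. The inputs of these runs tend to $(x^*,0)$. By Theorem 5.2, all but finitely many runs return $\beta$.

(ii) By Proposition 4.2, $x^*$ is a solution. Suppose that every phase ends. Then $x^*$ is an accumulation point of $\{y^m\}$. When $y^m$ is close to $x^*$, the $|\beta|$ smallest values $\omega_i(y^m)$ are exactly those with $i\in\beta$. Step 3 then reaches the phase of Lemma 5.3, which never ends, a contradiction.

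So some phase never ends. By Proposition 4.1 the whole sequence converges, necessarily to $x^*$, and all the assertions follow. □

## 6. An example and lower bounds

**Example 6.1.** Let $\vartheta(t)=\operatorname{sign}(t)e^{-1/t^2}$ with $\vartheta(0)=0$, let $d\in\{1,2\}$, and put

$$F(x)=\big(\vartheta(x_1-1),\ x_2-(x_1-1)^d\big).$$

This is a nonmonotone $C^\infty$ $P$ function. Its solution is $x^*=(1,0)$, with $\alpha=\{1\}$ and $\beta=\{2\}$. Since $F'(x^*)_{\alpha,\alpha}=0$, it is not R-regular.

At $y=(1+t,t^d)$ with small $t>0$, we have $\|\Phi(y)\|\le e^{-1/t^2}$ and $\omega_2(y)=t^d$. So no Hölder error bound holds, and every threshold that is a power of the residual misses the degenerate index at such points. Theorem 5.4(i) applies for both values of $d$. For $d=1$ we have $G'(u^*)=(0,-1)^T$, so the convergence is also Q-quadratic.

### 6.1. Weak regularity and smoothness

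A *deterministic method* chooses evaluation points $x^0,x^1,\dots$, each as a function of the earlier answers. In this subsection the answer at a point may include $F$ and all its derivatives there. We use a bisection adversary of the kind known from scalar root finding; see Sikorski and Trojan [21].

Put $q=1/(3n+3)$ and $J_0=(0,1)$. Suppose that an interval $J_k=(l_k,r_k)$ of length $q^k$ and at most $n$ real numbers are given. Divide $J_k$ into $n+1$ equal open parts, choose one that contains none of the numbers, and let $J_{k+1}$ be its middle third. Then $J_{k+1}$ has length $q^{k+1}$, and its distance from the given numbers and from the endpoints of $J_k$ is at least $q^{k+1}$. We say that $J_{k+1}$ *avoids* these numbers. Any such nested sequence has exactly one common point $a$.

Fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$. Fix a $C^\infty$ function $h_{-1}$ that vanishes on $[0,1]$ and is strictly increasing on each side of this interval. Put

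$$h_k(t)=\chi\Big(\frac{t-r_{k+1}}{r_k-r_{k+1}}\Big)-\chi\Big(\frac{l_{k+1}-t}{l_{k+1}-l_k}\Big),\qquad h=h_{-1}+\sum_{k\ge0}2^{-k^2}h_k .$$

The $j$th derivative of $h_k$ is $O(q^{-j(k+1)})$, so the series can be differentiated termwise any number of times. Thus $h$ is $C^\infty$ and strictly increasing, and $h(a)=h'(a)=0$. The terms $h_j$ with $j\ge k$ equal $-1$ to the left of $J_k$ and $1$ to its right. Hence, **outside the closure of $J_k$, the function $h$ is determined by $J_0,\dots,J_k$.**

**Proposition 6.2.** *Let $M$ be a $P_0$ matrix and $(\alpha,\beta,\gamma)$ a partition of the indices such that the columns of $M_{\alpha\cup\beta,\alpha}$ are linearly dependent. For every deterministic method there is a $C^\infty$ $P$ function $F$ whose unique solution $x^*$ has these index sets, with $F'(x^*)=M$ and*

$$\|x^k-x^*\|\ge(3n+3)^{-k-1}\qquad\text{for all }k .$$

**Proof.** Choose $v$ supported in $\alpha$, with $\|v\|=1$ and $(Mv)_{\alpha\cup\beta}=0$. Let $\bar x_i=2$ on $\alpha$ and $b_i=1+\|Mv\|$ on $\gamma$, all other components of $\bar x$ and $b$ being zero. For $v_i\ne0$ put $t_i(x)=(x_i-\bar x_i)/v_i$. Define

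$$F_i(x)=\big(M(x-\bar x)\big)_i+b_i+\begin{cases}v_i\,h(t_i(x)),&v_i\ne0,\\(x_i-\bar x_i)^3,&v_i=0.\end{cases}$$

When the method chooses $x^k$, let $J_{k+1}$ avoid the numbers $t_i(x^k)$. This determines $F$ near $x^k$, and hence the answer, so the construction is consistent.

The last term of $F_i$ is strictly increasing in $x_i$, so $F$ is a $P$ function. At $x^*=\bar x+av$ we have $F(x^*)=aMv+b$ and $F'(x^*)=M$. Thus $x^*$ is the solution, and it has the prescribed index sets. For an index with $|v_i|=1$,

$$|x_i^k-x_i^*|=|t_i(x^k)-a|\ge q^{k+1}. \qquad\square$$

Consider methods that eventually use a bounded number of evaluations per iteration, one of them at the iterate. Proposition 6.2 excludes even R-superlinear convergence for them. Together with Theorem 5.4, it gives an exact characterization.

**Corollary 6.3.** *Fix a $P_0$ matrix $M$ and a partition $(\alpha,\beta,\gamma)$. Consider the continuously differentiable $P_0$ functions having an isolated solution with these index sets and with Jacobian $M$. A deterministic method of the above kind that converges superlinearly on all of them exists if and only if $M_{\alpha\cup\beta,\alpha}$ has full column rank.*

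The proof of Lemma 5.1 uses the local Lipschitz continuity of $F$. Continuity alone is not enough.

**Proposition 6.4.** *Let $n=2$, and let a deterministic method announce an index set $I_k$ along with each $x^k$. There is a continuous $P$ function, $C^\infty$ near every $x^k$, such that (1) has a unique solution and $I_k\ne\beta$ for infinitely many $k$.*

**Proof.** We take $F(x)=\big(h(x_1-1),\ x_2-g(x_1-1)\big)$, which is a $P$ function for every $g$. Start with $g_0\equiv0$ and $\eta_0=0$. When $x^k$ and $I_k$ are announced, let $J_{k+1}$ avoid $x_1^k-1$, and let $c_k$ be the number of changes in $I_0,\dots,I_k$. Put

$$\eta_{k+1}=\begin{cases}1/(1+c_k),&2\in I_k,\\0,&2\notin I_k,\end{cases}\qquad g_{k+1}=g_k+(\eta_{k+1}-\eta_k)(1-h_k^2).$$

The function $1-h_k^2$ has values in $[0,1]$, equals $1$ on $J_{k+1}$, and vanishes outside $J_k$. Hence $g_k=\eta_k$ on $J_k$. For $j>k$, we have $g_j=g_k$ outside $J_k$, and on $J_k$ the values of $g_j$ are convex combinations of $\eta_k,\dots,\eta_j$.

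The sequence $\eta_k$ is eventually constant if $c_k$ is bounded, and it tends to zero otherwise. In both cases it has a limit $\eta\ge0$. So $g_k$ converges uniformly to a continuous $g$ with $g(a)=\eta$. Near $x_1^k-1$ we have $g=g_{k+1}$, so the answers are consistent.

The solution is $(1+a,\eta)$, and $2\in\beta$ exactly when $\eta=0$. If $I_k$ is eventually constant, then its final value contains $2$ exactly when $\eta>0$, so it differs from $\beta$. If $I_k$ is not eventually constant, the conclusion is immediate. □

### 6.2. The number of probes

By an *enclosure rule* we mean a deterministic rule that returns a number $\rho(y,\mu)\ge0$ after finitely many evaluations of $F$ and $F'$, and has two properties for every continuously differentiable $P_0$ function. First, the conclusion of Lemma 5.1 holds. Second, $\rho(y,\mu)\to0$ as $(y,\mu)\to(x^*,0)$ whenever $x^*$ is an isolated solution.

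The rule may also call an oracle that returns an arbitrary $(\mu',p)$-point for requested $\mu'$ and $p$. Such a call counts as a single evaluation, at the returned point. In this count Procedure 3.2 obtains $\rho$ from $3^n-1$ evaluations.

**Proposition 6.5.** *Let $e=(1,\dots,1)^T$ and $F_i^0(x)=(x_i-1)^3$. On $F^0$, every enclosure rule uses at least $(3^n-1)/n$ evaluations for all $(y,\mu)$ sufficiently close to $(e,0)$.*

**Proof.** Put $w=x-e$. For a nonzero $s\in\{-1,0,1\}^n$ with support $Q$, let

$$K_s=\{x\mid s_iw_i>\max_{l\notin Q}|w_l|\ \text{ for all }i\in Q\},$$

where an empty maximum is zero. If $x\in K_s$, then $s$ is determined by $x$ and $|Q|$. So each point lies in at most $n$ of these sets.

We construct a continuously differentiable $P_0$ function $F^s$ that vanishes at $e$ and $e+s$, and that agrees with $F^0$ to first order outside $K_s$. Let $\xi=\sum_{l\notin Q}|w_l|^3$. For $i\in Q$ put $v_i=s_iw_i^3$ and

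$$b_i=\begin{cases}(v_i-\xi)^2/v_i,&v_i>\xi,\\0,&v_i\le \xi,\end{cases}\qquad T_i=\begin{cases}b_i\prod_{j\in Q}\chi(b_j/b_i),&b_i>0,\\0,&b_i=0.\end{cases}$$

Define $F_i^s=w_i^3-s_iT_i$ for $i\in Q$, and $F_l^s=w_l^3$ for $l\notin Q$. Direct substitution gives $F^s(e)=F^s(e+s)=0$.

*Smoothness.* As a function of $(v_i,\xi)\in\mathbb R\times[0,\infty)$, $b_i$ is Lipschitz, and it is $C^1$ away from the origin. Where $v_i=\xi=0$, the gradients of $v_i$ and $\xi$ vanish. So $b_i$ is $C^1$ in $x$. Being nonnegative, it has zero gradient at its zeros.

Where $b_i>0$, the function $T_i$ is $C^1$, and $\nabla T_i$ is a combination, with bounded coefficients, of those $\nabla b_j$ for which $b_j\le b_i$. Hence $\nabla T_i\to0$ on approaching a zero of $b_i$. At such a zero $\nabla T_i=0$, because $0\le T_i\le b_i$. So $T_i$ is $C^1$. Outside $K_s$ some $b_j$ is zero, so all the nonnegative functions $T_i$ vanish there together with their gradients.

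*The $P_0$ property.* Let $x\ne x'$, and mark quantities at $x'$ by primes. If $x_l\ne x_l'$ for some $l\notin Q$, the index $l$ satisfies Definition 2.1. Otherwise $\xi=\xi'$. We write

$$s_iF_i^s=(v_i-b_i)+(b_i-T_i),$$

and note that $b_i$ and $v_i-b_i$ are nondecreasing in $v_i$ for fixed $\xi$. If $b=b'$, then $T=T'$, and any $i$ with $x_i\ne x_i'$ will do.

If $b\ne b'$, we may assume by symmetry that $b_j>b_j'$ for some $j$. Among these indices choose $i$ with the largest ratio $b_i/b_i'\in(1,\infty]$. Then $v_i>v_i'$, so it suffices to show that $b_i-T_i\ge b_i'-T_i'$. This is clear if $b_i'=0$. Otherwise $b_j/b_i\le b_j'/b_i'$ for all $j\in Q$, and the inequality follows from $b_i>b_i'$ and the monotonicity of $\chi$.

*Counting.* Suppose that the rule uses fewer than $(3^n-1)/n$ evaluations on $F^0$ along a sequence $(y^k,\mu_k)\to(e,0)$. Each of these runs misses some $K_s$, and along a subsequence $s$ is fixed. Every answer given for $F^0$, including every oracle answer, is then valid for $F^s$. So the rule returns the same numbers for $F^s$, and they tend to zero because $e$ is the isolated solution for $F^0$. The enclosure property for $F^s$ now forces $y^k$ to tend to both $e$ and $e+s$, which is impossible. □

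## 7. Conclusion

For continuously differentiable $P_0$ functions, isolatedness alone suffices for finite identification of the degenerate indices. Weak regularity alone suffices for Q-superlinear convergence, and it is the best possible condition on the index sets and the Jacobian in the sense of Corollary 6.3. For isolated solutions, this answers the question of Yu and Pu on identification under weaker regularity.

The results are asymptotic. We give no bound on the iteration at which identification occurs, or on the number of Newton steps within a probe, and we report no numerical experiments. Since a run of Procedure 3.2 lasts $3^n-1$ outer iterations, Theorem 5.4(i) is mainly of theoretical interest for large $n$; part (ii) does not depend on these runs. If no accumulation point is isolated or face regular, we prove only Proposition 4.2, and we leave identification in that case open.
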